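# Bandwidth selection or thresholding? A converse to the local oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerkyacharian and Picard bounded the maxiset of Lepski's local bandwidth selection from below by means of a local oracle inequality. They asked whether this procedure, or a hybrid wavelet procedure, is strictly better than thresholding. We show that their oracle inequality can be reversed. At any point where the bias decays geometrically, the oracle risk is controlled by a nearly parametric term plus a weighted average, over sample sizes, of the actual risk. This holds on the dyadic bandwidth grid, for arbitrary smoothing operators, under a moment condition on the noise. Together with the direct inequality, it identifies the maxiset for every $L_p$ loss, $0<p<\infty$, and every rate $(\log n/n)^{\alpha/2}$, $0<\alpha<1$, among functions of positive regularity. In Gaussian white noise no prior regularity is needed. In that model, with wavelet projections and a large threshold constant, Lepski's procedure has the same maxiset as hard thresholding for all $1<p<\infty$ and $0<\alpha<1$. The hybrid procedure, in the Haar basis, has a strictly larger maxiset if and only if $\alpha\ge 2(1-1/p)$.

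*Keywords:* adaptive estimation; Lepski's method; maxisets; oracle inequalities; weak Besov spaces

## 1. Introduction

The maxiset of a procedure is the set of all functions that it estimates at a prescribed rate. Finding it takes two steps. One must show that certain functions are well estimated, and then that no others are. Oracle inequalities are made for the first step and say nothing about the second.

Kerkyacharian and Picard (2002), hereafter KP, carried out the first step in great generality. They proved that a local oracle inequality forces the maxiset to contain a weak Besov body. They applied this to hard thresholding, to the local bandwidth selection of Lepski (1991) and Lepski, Mammen and Spokoiny (1997), and to the hybrid procedure of Picard and Tribouley (2000). For thresholding the second step was known from Cohen *et al.* (2001), so the other two procedures are at least as good as thresholding. KP left open whether they are strictly better, and how they compare with each other.

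Autin (2008) restated the question and computed the $L_2$ maxiset of a related procedure, the hard tree rule. Bertin and Rivoirard (2009) found the sup-norm maxiset of a global Lepski procedure that chooses among finitely many regularities. Later pointwise oracle inequalities, such as that of Goldenshluger and Lepski (2014), are again upper bounds. Two-sided control of Lepski's index is usually obtained under a self-similarity assumption (Picard and Tribouley 2000; Giné and Nickl 2010), which is not available in a maxiset problem. The difficulty is that the bias at a point need not decrease with the resolution level. A selection rule might then stop only at levels where the bias happens to vanish.

Our first aim is to show that Lepski's rule, on the dyadic grid, cannot do this at all sample sizes. Theorem 1 reverses the local oracle inequality at every point where the bias decays geometrically. It needs a moment of order greater than two for the noise, and no structure on the smoothing operators. Like Marchaud's inequality in approximation theory (see DeVore and Lorentz 1993), it compensates for a false comparison at one scale by averaging over scales. Theorem 2 deduces that the inclusion of KP is an equality. In white noise, with wavelet projections and a large threshold constant, Lepski's procedure is therefore never better than thresholding in the maxiset sense, for any $1<p<\infty$ and $0<\alpha<1$.

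Our second aim is to show that the hybrid procedure behaves differently. We study it in white noise and in the Haar basis, where it compares consecutive levels only, again with a large threshold constant. Theorem 3 states that it is strictly better than both competitors exactly when $\alpha\ge2(1-1/p)$.

Section 2 fixes the framework. Section 3 proves the reverse inequality and identifies the maxiset. Section 4 applies this to wavelets, and Section 5 treats the hybrid procedure.

## 2. Maxisets and weak Besov bodies

### 2.1. Assumptions on the sequence of models

We estimate a function $f$ on a finite measure space $(\mathcal X,\mu)$. For $j\ge0$ we are given a measurable approximation $E_jf$, and an estimator $\hat E^n_j$ of it which is jointly measurable in $x$ and the data. Put
$$b_j=E_jf-f,\qquad \xi_j=\hat E_j^n-E_jf .$$
Fix $K>0$ and $\beta>0$. For $n\ge3$, let
$$t_n=\Big(\frac{\log n}{n}\Big)^{1/2},\qquad \tau_n=Kt_n,\qquad 2^{J_n}<t_n^{-\beta}\le2^{J_n+1}.$$
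The sequence $t_n$ decreases, $t_{n+1}/t_n\to1$, and $J_n$ takes every large integer value.

We use the following conditions, each required for all $n$, all $x$ and all $j\le J_n$.

- **(A1)** $\mathrm E_n|\xi_j(x)|^r\le C_1(2^j/n)^{r/2}$, where $r>2$.
- **(A2)** $P_n\big(|\xi_j(x)|>\tau_n2^{j/2}/4\big)\le C_2n^{-\gamma}$.
- **(A3)** $P_n\big(|\hat E^n_j(x)-f(x)|\le\varepsilon2^{j/2}n^{-1/2}\big)\le C_3\varepsilon$ for all $\varepsilon>0$.

The first two are conditions (19) and (20) of KP. The third serves only to remove an a priori regularity assumption.

The main example is the white noise model
$$dY_t=f(t)\,dt+n^{-1/2}dW_t,\qquad t\in[0,1],$$
with $\hat E_j^n(x)=\int E_j(x,y)\,dY_y$. Suppose that $E_j(x,\cdot)$ has integral one, is bounded by $C2^j$, and is supported on a set of measure at most $C2^{-j}$. This covers periodized convolution kernels and wavelet projections that are bounded and compactly supported. Then $\xi_j(x)$ is centred Gaussian with variance comparable to $2^j/n$. So (A1) holds for every $r$, (A3) holds, and (A2) holds with $\gamma$ proportional to $K^2$.

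### 2.2. Local bandwidth selection

A level $j\le J_n$ is *admissible* at $x$ if
$$|\hat E^n_i(x)-\hat E^n_l(x)|\le\tau_n2^{l/2}\qquad\text{whenever } j\le i\le l\le J_n .$$
Let $\hat j=\hat j(x)$ be the smallest admissible level, and set $\hat f_n^L(x)=\hat E^n_{\hat j}(x)$. Thus
$$|\hat f^L_n(x)-\hat E^n_l(x)|\le\tau_n2^{l/2},\qquad \hat j\le l\le J_n. \tag{1}$$
For fixed $0<p<\infty$ we write $R_n(x)=\mathrm E_n|\hat f_n^L(x)-f(x)|^p$.

### 2.3. Function spaces

Let $0<\alpha<1$ and $q=p(1-\alpha)$. The maxiset of a procedure $\hat f$ is
$$MS(\hat f,p,\alpha)=\Big\{f:\ \sup_n t_n^{-\alpha p}\,\mathrm E_n\|\hat f_n-f\|_p^p<\infty\Big\}.$$
The *Besov body* $\mathcal B_\sigma$ is the set of $f$ such that $\sup_j2^{j\sigma}\|b_j\|_p<\infty$. Following KP, put
$$F(j,x)=\sup_{i\ge j}2^{-i/2}|b_i(x)|,\qquad j_\lambda(x)=\inf\{j:F(j,x)\le\lambda\},$$
$$N_F(\lambda)=\sum_{j\ge0}2^{jp/2}\mu\{F(j,\cdot)>\lambda\}.$$
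The *weak Besov body* $\mathcal W(F)(p,q)$ is defined by $\sup_{\lambda>0}\lambda^qN_F(\lambda)<\infty$.

Suppose that $f\in\mathcal B_\sigma$ for some $\sigma>0$. Then $j_\lambda$ is finite almost everywhere. Moreover,
$$j_\lambda(x)=j+1\ \Longrightarrow\ |b_j(x)|>\lambda2^{j/2}. \tag{2}$$
Summing a geometric series, and then using (2), we get
$$\int2^{j_\lambda p/2}d\mu=\mu(\mathcal X)+(2^{p/2}-1)N_F(\lambda),\qquad N_F(\lambda)\le C\lambda^{-p}\sum_j\|b_j\|_p^p. \tag{3}$$

## 3. Local oracle inequalities and maxisets

### 3.1. The direct inequality

Let $j_n^*=j_{\tau_n/4}$, and define the *oracle risk*
$$O_n(x)=t_n2^{j_n^*(x)/2}+|b_{J_n}(x)|.$$
Up to constants, $O_n^p$ is the right-hand side of the local oracle inequality (13) of KP. The next result is essentially their Proposition 5. We include the proof because it is used again in Section 5.

**Proposition 1.** *If* (A1) *holds with $r\ge2p$ and* (A2) *holds with $\gamma>\beta p/2$, then $R_n(x)\le C\,O_n(x)^p$ for all $n$ and $x$.*

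*Proof.* Let $l=\min(j_n^*(x),J_n)$, so that $|b_l(x)|+\tau_n2^{l/2}\le CO_n(x)$. Let $G$ be the event that $|\xi_j(x)|\le\tau_n2^{j/2}/4$ for all $j\le J_n$.

On $G$ the level $l$ is admissible. By (1), the error is then at most $CO_n(x)+|\xi_l(x)|$, and (A1) controls the last term.

Off $G$ we use (1) at level $J_n$. The error is at most $|b_{J_n}(x)|+\tau_n2^{J_n/2}+|\xi_{J_n}(x)|$. By the Cauchy–Schwarz inequality, the last two terms contribute at most
$$C(t_n2^{J_n/2})^pP_n(G^c)^{1/2}\le Ct_n^p\,n^{\beta p/4}\big((J_n+1)n^{-\gamma}\big)^{1/2}\le Ct_n^p.\qquad\square$$

### 3.2. The reverse inequality

**Theorem 1.** *Assume* (A1). *Let $p>0$, $\eta>0$, $0<\delta<1$, and put $w(u)=\min(u^{-\delta},u^{-1})$. There exist $C$ and $n_0$, depending only on $p,\eta,\delta,\beta,K,r$ and $C_1$, such that*
$$O_n(x)^p\le C\Big\{t_n^p+\sum_{m\ge3}\frac1m\,w\Big(\frac{t_m}{t_n}\Big)^pR_m(x)\Big\} \tag{4}$$
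*for all $n\ge n_0$, at every point $x$ where $b_j(x)=O(2^{-\eta j})$.*

*Remark.* The decay assumption is qualitative: its implied constant appears nowhere in (4). No relation between the different operators $E_j$ is assumed.

*Proof.* We fix $x$ and omit it from the notation. Put
$$\zeta=\min(\eta/2,\ \delta/2,\ \delta/\beta,\ 1/5),\qquad\rho=2^{-\zeta},\qquad\kappa=(1-\rho^2)/2\in(0,1/8].$$
Let $G_n$ be the event that $|\xi_j|\le\kappa\tau_n2^{j/2}/8$ for all $j\le J_n$.

Given a level $k$ and a number $A>0$, we call $n$ *critical for $(k,A)$* if both
$$k\le J_n\quad\text{and}\quad\tau_n2^{k/2}\le(1-\kappa/4)A, \tag{5}$$
and at least one of the following holds:
$$k=J_n\quad\text{or}\quad\tau_n2^{k/2}\ge(1-\kappa/2)A. \tag{6}$$
The first lemma shows that the rule makes a large error at critical sample sizes. The second shows that there are many of them.

**Lemma 1.** *Suppose that $A=|b_k|>0$ and $|b_i|\le\rho^{i-k}A$ for all $i\ge k$. If $n$ is critical for $(k,A)$, then $|\hat f_n^L-f|\ge\kappa A/8$ on $G_n$.*

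*Proof.* Write $y_j=b_j+\xi_j$ and $v=\tau_n2^{k/2}$, so that $\hat f^L_n-f=y_{\hat j}$. If $\hat j\le k$, then (1) and (5) give
$$|y_{\hat j}|\ge|y_k|-v\ge A-(1+\kappa/8)v\ge\kappa A/8 .$$

Suppose now that $\hat j>k$. Then $k<J_n$, so $v\ge(1-\kappa/2)A$. The level $i=\hat j-1\ge k$ is not admissible, while $i+1$ is. Hence there is $l$ with $i<l\le J_n$ and
$$|y_i-y_l|>\tau_n2^{l/2}. \tag{7}$$
If $l\ge k+2$, then $2v\le\tau_n2^{l/2}$, and
$$|b_i|+|b_l|\le(1+\rho^2)A=2(1-\kappa)A\le2(1-\kappa/4)v\le(1-\kappa/4)\tau_n2^{l/2}.$$
Since $|\xi_i|+|\xi_l|\le\kappa\tau_n2^{l/2}/4$, this contradicts (7). Therefore $i=k$ and $l=k+1=\hat j$. Now (7) gives
$$|y_{\hat j}|>\sqrt2\,v-A-\frac{\kappa v}8\ge\Big[\Big(\sqrt2-\frac1{64}\Big)\frac{15}{16}-1\Big]A>\frac A4 .\qquad\square$$

**Lemma 2.** *There exist $c>0$ and $k_0$ with the following property. For every $k\ge k_0$ and $A>0$ there is a finite set $\mathcal N$ of integers with $\sum_{m\in\mathcal N}1/m\ge c$, such that each $m\in\mathcal N$ is critical for $(k,A)$ and satisfies $P_m(G_m)\ge1/2$.*

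*Proof.* By (A1) and Markov's inequality,
$$P_m(G_m^c)\le C(J_m+1)(\log m)^{-r/2},$$
which tends to zero because $r>2$.

Choose $c_0\in(0,\kappa/4]$ with $(1-c_0)^\beta\ge1/2$. Let $m_0$ be the first sample size satisfying (5). All larger ones satisfy (5) too. Since $J_{m_0}\ge k_0$, we can choose $k_0$ so large that $m_0\ge\max(4,1/c_0)$ and $P_m(G_m)\ge1/2$ for all $m\ge m_0$.

Let $\mathcal N$ be the set of integers in $[m_0,(1+c_0)m_0]$. Then $\sum_{\mathcal N}1/m\ge\log(1+c_0)$, and for $m\in\mathcal N$,
$$\frac{t_m}{t_{m_0-1}}\ge\Big(\frac{m_0-1}{m}\Big)^{1/2}\ge1-c_0 .$$
The sample size $m_0-1$ violates one of the two conditions in (5). If it violates the first, then $t_{m_0-1}^{-\beta}\le2^k$. So $t_m^{-\beta}\le2^{k+1}$ and $J_m=k$. If it violates the second, then
$$\tau_m2^{k/2}\ge(1-c_0)(1-\kappa/4)A\ge(1-\kappa/2)A.$$
In both cases (6) holds. $\square$

We return to the theorem, and choose $n_0$ with $J_{n_0}\ge k_0$. Consider a level $j_0\ge k_0$ and a number $B$ with $0<B\le|b_{j_0}|$. Since $2^{\zeta i}|b_i|\to0$, this sequence attains its maximum over $i\ge j_0$ at some level $k$. Put $A=|b_k|$ and $d=k-j_0$. The hypothesis of Lemma 1 on the bias holds, and
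$$B/A\le2^{\zeta d}. \tag{8}$$
Let $\mathcal N$ be given by Lemma 2. Then $R_m\ge\frac12(\kappa A/8)^p$ for $m\in\mathcal N$.

Suppose we know that
$$B\le C\,w(u)A,\qquad u=t_m/t_n,\qquad\text{for every }m\in\mathcal N. \tag{9}$$
Then $B^p\le Cw(t_m/t_n)^pR_m$ on $\mathcal N$. Multiplying by $1/m$ and summing bounds $B^p$ by the right-hand side of (4). It remains to verify (9) for the two terms of $O_n$.

*The first term.* If $j_n^*\le k_0$, this term is at most $Ct_n$. Otherwise take $j_0=j_n^*-1$ and $B=\tau_n2^{j_0/2}/4$, which is allowed by (2). From (5) we have $A\ge\tau_m2^{k/2}=4Bu2^{d/2}$. Hence
$$B/A\le u^{-1}2^{-d/2}\le u^{-1}.$$
Taking a geometric mean with (8), and using $\zeta\le\delta/2$, we also get
$$B/A\le(u^{-1}2^{-d/2})^\delta(2^{\zeta d})^{1-\delta}\le u^{-\delta}.$$
This is (9).

*The second term.* Take $j_0=J_n$ and $B=|b_{J_n}|$, which we may assume positive. Since $k\le J_m$, we have $t_m<2^{-k/\beta}$, whereas $t_n\ge2^{-(j_0+1)/\beta}$. Thus $u\le2^{(1-d)/\beta}$. By (8) and $\zeta\le\delta/\beta$,
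$$B/A\le2^{\delta d/\beta}\le2^{\delta/\beta}u^{-\delta}.$$
As $u\le2^{1/\beta}$, this is at most $Cw(u)$. $\square$

*Remark.* The ratio 2 of the bandwidth grid is the smallest for which Lemma 1 can hold. Replace $2^{l/2}$ by $h^{l/2}$ in the definition of admissibility, with $1<h<2$, and suppress the noise. Take $b_{2i}=(-\vartheta)^i$ and $b_{2i+1}=0$, where $h-1\le\vartheta<1$. If a level $2i$ with $0<2i\le J_n-2$ is admissible, then $\vartheta^i(1+\vartheta)\le\tau_nh^{i+1}$. So $\vartheta^i\le\tau_nh^i$, and $2i-1$ is admissible too. Apart from the extreme levels, the rule then stops only where the bias is zero.

### 3.3. The maxiset of Lepski's procedure

We call a positive sequence $(\omega_n)$ a *regular rate* if, for some $0<a\le a'<1$ and all $m,n$,
$$\omega_m/\omega_n\le C\max\big\{(t_m/t_n)^a,(t_m/t_n)^{a'}\big\}.$$
This implies $t_n\le C\omega_n$ and $\omega_n\le Ct_n^a$. Examples are $t_n^\alpha(\log n)^c$ with $0<\alpha<1$ and $c\in\mathbb R$.

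**Theorem 2.** *Let $0<p<\infty$. Assume* (A1) *with $r>2$ and $r\ge2p$, and* (A2) *with $\gamma>\beta p/2$. Assume also one of the following:*

*(i) $f\in\mathcal B_\sigma$ for some $\sigma>0$;*

*(ii)* (A3) *holds, and $b_j\in L_p(\mu)$ for every $j$.*

*Then, for every regular rate,*
$$\mathrm E_n\|\hat f_n^L-f\|_p^p=O(\omega_n^p)\iff\|O_n\|_p=O(\omega_n). \tag{10}$$
*Moreover, for every $0<\alpha<1$ and $q=p(1-\alpha)$,*
$$f\in MS(\hat f^L,p,\alpha)\iff f\in\mathcal B_{\alpha/\beta}\cap\mathcal W(F)(p,q). \tag{11}$$

*Remarks.* Propositions 3 and 5 of KP give the implication from right to left in (11). Their ambient space is a ball of $\mathcal B_{\alpha/\beta}$, so (i) holds in their framework.

In the white noise example of Section 2.1, with $p\ge1$, assumption (ii) holds for every $f\in L_p$. Taking for $\mu$ a Dirac mass gives the maxiset for the pointwise risk.

The next proposition reduces case (ii) to case (i).

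**Proposition 2.** *Assume* (A1) *and* (A3). *If $\int R_n\,d\mu=O(t_n^{ap})$ with $0<a<1$, then $b_j(x)=O(2^{-aj/6})$ for almost every $x$.*

*Proof.* Let $n$ run through the powers of two. Then $\sum_nt_n^{-2ap/3}\int R_n\,d\mu<\infty$. So, for almost every $x$, Markov's inequality shows that the event
$$D_n=\{|\hat f^L_n(x)-f(x)|\le t_n^{2a/3}\}$$
has probability tending to one. Fix such an $x$.

Put $\beta'=\min(\beta,2-2a/3)$, and define $l_n\le J_n$ by $2^{l_n}<t_n^{-\beta'}\le2^{l_n+1}$. If $\beta'=\beta$, then $\hat j\le l_n$ always. Otherwise (A3) gives
$$P_n(D_n\cap\{\hat j>l_n\})\le\sum_{l_n<j\le J_n}C_3t_n^{2a/3}n^{1/2}2^{-j/2}\le Ct_n^{a/3}\sqrt{\log n}\to0 .$$
By (A1), we also have $|\xi_{l_n}(x)|\le t_n2^{l_n/2}$ with probability tending to one.

For large $n$ there is therefore an outcome in $D_n$ with $\hat j\le l_n$ and $|\xi_{l_n}(x)|\le t_n2^{l_n/2}$. For this outcome, (1) yields
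$$|b_{l_n}(x)|\le t_n^{2a/3}+(K+1)t_n2^{l_n/2}\le(K+2)t_n^{a/3}\le(K+2)2^{-al_n/6}.$$
Since $\beta'<2$, we have $l_{2n}\le l_n+1$. Hence $l_n$ takes every large value. $\square$

*Proof of Theorem 2.* The implication from right to left in (10) is Proposition 1.

Conversely, suppose that $\int R_n\,d\mu=O(\omega_n^p)$. There is $\eta>0$ such that $b_j(x)=O(2^{-\eta j})$ almost everywhere. Under (ii) this is Proposition 2. Under (i) it follows from $\sum_j2^{j\sigma p/2}\|b_j\|_p^p<\infty$.

Integrate (4), with $\delta=a/2$. Writing $u_m=t_m/t_n$, we obtain for large $n$
$$\|O_n\|_p^p\le Ct_n^p+C\omega_n^p\sum_{m\ge3}\frac1m\min\big(u_m^{ap/2},u_m^{-(1-a')p}\big).$$
Since $t_{16m}<t_m/2$, the sum of $1/m$ over any dyadic range of $u_m$ is at most an absolute constant. The series is therefore bounded uniformly in $n$. This proves (10).

We turn to (11). If $\|O_n\|_p=O(t_n^\alpha)$, then $\|b_{J_n}\|_p=O(2^{-J_n\alpha/\beta})$. As $J_n$ takes every large value and each $b_j$ is in $L_p$, we get $f\in\mathcal B_{\alpha/\beta}$.

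For $f\in\mathcal B_{\alpha/\beta}$, (3) shows that $\|O_n\|_p$ is finite for all $n$. It also shows that $\|O_n\|_p=O(t_n^\alpha)$ if and only if $N_F(\tau_n/4)=O(t_n^{-q})$. Since $N_F$ is monotone and $t_{n+1}/t_n\to1$, this means that $\lambda^qN_F(\lambda)$ is bounded near zero. Away from zero it is bounded by the second part of (3). $\square$

## 4. Application to wavelet thresholding

From now on we work in the white noise model, with $\beta=2$, $1<p<\infty$ and $f\in L_p[0,1]$. Let $(\psi_{jk})$ be a periodized orthonormal wavelet basis with bounded, compactly supported generators, and let $E_j$ be the projection onto $V_j$. We write $\beta_{jk}$ and $\hat\beta_{jk}$ for the true and the empirical coefficients. The hard thresholding estimator is
$$\hat f_n^T=\hat E_0^n+\sum_{0\le j<J_n}\sum_k\hat\beta_{jk}I\{|\hat\beta_{jk}|\ge\tau_n\}\psi_{jk}.$$
Put
$$N(\lambda)=\sum_{j\ge0}2^{j(p/2-1)}\#\{k:|\beta_{jk}|>\lambda\},$$
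and define $\mathcal W^*(p,q)$ by $\sup_{\lambda>0}\lambda^qN(\lambda)<\infty$.

We use two published results.

- For $K$ large enough, $MS(\hat f^T,p,\alpha)=\mathcal B_{\alpha/2}\cap\mathcal W^*(p,q)$ (Cohen *et al.* 2001, Theorem 7, in the form given in Section 5 of KP).
- For $0<q<p$, $\mathcal W(F)(p,q)=\mathcal W^*(p,q)$ (KP, Section 5 and Theorems 1–3).

Combining them with case (ii) of Theorem 2, we obtain the following.

**Corollary 1.** *In this setting, let $1<p<\infty$ and let $K$ be large enough. For every $0<\alpha<1$,*
$$MS(\hat f^L,p,\alpha)=MS(\hat f^T,p,\alpha)=\mathcal B_{\alpha/2}\cap\mathcal W^*\big(p,p(1-\alpha)\big).$$

## 5. Comparison with the hybrid procedure

The hybrid procedure keeps, at each point, all coefficients down to the last significant one. As Autin (2008) points out, it is designed for wavelets with disjoint supports at each level, so we take the Haar basis.

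We index coefficients by dyadic intervals $I$. The *level* of $I$ is $j$ if $|I|=2^{-j}$, and the *path* of $x$ consists of the intervals containing $x$. Thus
$$N(\lambda)=\sum_{|\beta_I|>\lambda}|I|^{1-p/2}.$$
Call $I$ *significant* if its level is less than $J_n$ and $|\hat\beta_I|>\tau_n$. Let $\hat j^H(x)$ be one plus the level of the last significant interval on the path of $x$, or zero if there is none. The estimator is $\hat f_n^H(x)=\hat E^n_{\hat j^H(x)}(x)$.

**Theorem 3.** *Consider the white noise model with the Haar basis and $\beta=2$. Let $1<p<\infty$, $0<\alpha<1$, $q=p(1-\alpha)$ and $K^2\ge32(p+1)$. Then*
$$\mathcal B_{\alpha/2}\cap\mathcal W^*(p,q)\subset MS(\hat f^H,p,\alpha),$$
*with equality if and only if $\alpha<2(1-1/p)$. If $\alpha\ge2(1-1/p)$, the maxiset contains a bounded function which is not in $\mathcal W^*(p,q)$.*

In the proof we write $\tau=\tau_n$. Let $\Omega_n$ be the event that $|\hat\beta_I-\beta_I|\le\tau/4$ for all $I$ of level less than $J_n$. Since $2^{J_n}\le n$,
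$$P_n(\Omega_n^c)\le2n^{1-K^2/32}\le2n^{-p}. \tag{12}$$

### 5.1. The inclusion

The inclusion is due to KP. It also follows from the proof of Proposition 1, with $\Omega_n$ in place of $G$. Indeed, (1) holds for the hybrid procedure with $3\tau$ in place of $\tau$. On the path of $x$, coefficients of level at least $j_n^*(x)$ have modulus at most $(1+\sqrt2)\tau/4$, so they are not significant on $\Omega_n$. The pointwise risk is therefore at most $CO_n(x)^p$. We conclude by (3) and $\mathcal W(F)=\mathcal W^*$.

### 5.2. Equality when $\alpha<2(1-1/p)$

The condition reads $q>2-p$. We can therefore fix $a$ with
$$\max(0,2-p)<a<\min(1,q).$$
Let $f\in MS(\hat f^H,p,\alpha)$. For each large $n$, Markov's inequality and (12) provide an outcome in $\Omega_n$ for which $e=\hat f_n^H-f$ satisfies $\|e\|_p\le C\tau^\alpha$. We fix this outcome. As $\hat f_n^H\in V_{J_n}$, we have $\|b_{J_n}\|_p\le2\|e\|_p$. Hence $f\in\mathcal B_{\alpha/2}$.

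Let $L\ge4$ and $\lambda=\tau/L$. Call an interval $Q$ *heavy* if its level is less than $J_n$ and $|\beta_Q|>3\tau/4$. Significant intervals are heavy. Let $\mathcal Q(I)$ be the family of maximal heavy intervals contained in $I$, and call $I$ *crowded* if
$$\sum_{Q\in\mathcal Q(I)}(|Q|/|I|)^{1/2}\ge\frac1{8L}.$$
We split the intervals counted by $N(\lambda)$ into three groups.

*Intervals of level at least $J_n$.* They contribute at most
$$\lambda^{-p}\sum_{j\ge J_n}\|b_{j+1}-b_j\|_p^p\le C\lambda^{-p}\tau^{\alpha p}.$$

*Crowded intervals.* Since $\min(1,y)\le y^a$, a crowded $I$ satisfies
$$1\le(8L)^a\sum_{Q\in\mathcal Q(I)}(|Q|/|I|)^{a/2}.$$
Because $a+p>2$, the crowded intervals contribute at most
$$(8L)^a\sum_{Q\text{ heavy}}|Q|^{1-p/2}\sum_{I\supset Q}(|Q|/|I|)^{(a+p-2)/2}\le CL^aN(3\tau/4),$$
with $C$ independent of $L$.

*The remaining intervals.* Let $I$ be one of them. It is not heavy, since it is not crowded. Write $f_I$ for the mean of $f$ on $I$, and $I^\pm$ for the two halves of $I$. Let $U$ be the set $I$ with the members of $\mathcal Q(I)$ removed.

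For $Q\in\mathcal Q(I)$, maximality gives
$$|f_Q-f_I|\le\sum_{Q\subsetneq I'\subset I}|\beta_{I'}||I'|^{-1/2}\le2\tau|Q|^{-1/2}.$$
As $I$ is not crowded, it follows that $\sum_Q|\int_Q(f-f_I)|\le\lambda|I|^{1/2}/4$. On the other hand, $\int_{I^\pm}(f-f_I)=\pm\beta_I|I|^{1/2}/2$, and $|\beta_I|>\lambda$. So the two integrals $\int_{U\cap I^\pm}(f-f_I)$ have opposite signs, and each has modulus at least $\lambda|I|^{1/2}/4$.

For $x\in U$, the only significant intervals on the path of $x$ are strict ancestors of $I$. Hence $\hat f^H_n$ is constant on $U$. Whatever the sign of this constant minus $f_I$, one of the two halves gives
$$\int_I|e|\ge\lambda|I|^{1/2}/4.$$
Thus $|I|^{-1/2}\le4Me/\lambda$ on $I$, where $M$ is the dyadic maximal operator. We sum a geometric series along each path and apply Doob's $L_p$ inequality. The third group contributes at most
$$C\lambda^{-p}\|Me\|_p^p\le C\lambda^{-p}\tau^{\alpha p}.$$

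Collecting the three bounds, we have for all large $n$
$$N(\tau_n/L)\le C_L\tau_n^{-q}+CL^aN(3\tau_n/4).$$
Put $\Phi(\lambda)=\lambda^qN(\lambda)$. For small $\lambda$, choose $n$ with $\tau_n/L\le\lambda\le2\tau_n/L$. Then
$$\Phi(\lambda)\le C'_L+C'L^{a-q}\,\Phi(3L\lambda/8),$$
with $C'$ independent of $L$. Fix $L$ so that $C'L^{a-q}\le1/2$. The function $\Phi$ is bounded away from the origin, because $N(\lambda)\le\lambda^{-p}\sum_j\|b_{j+1}-b_j\|_p^p$. Iterating the last display finitely many times for each $\lambda$ shows that $\Phi$ is bounded everywhere. Hence $f\in\mathcal W^*(p,q)$.

### 5.3. Strict inclusion when $\alpha\ge2(1-1/p)$

We construct a function with many coefficients of similar size. They are arranged so that the rule nearly always either reconstructs the function without bias or stops at level zero.

**A template.** Write $x=\sum_{j\ge0}x_j2^{-j-1}$ in binary. For $m\ge1$ and $\ell\ge2$, put
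$$S=\{0,2,\dots,2m-2\}\cup\{2m,2m+1,\dots,2m+\ell-1\},$$
$$g_{m,\ell}(x)=\prod_{j\in S}\big(2I\{x_j=0\}\big)-1 .$$
This function has mean zero, and $E_jg_{m,\ell}$ is obtained by keeping only the factors of index less than $j$.

The level $j$ coefficient on the path of $x$ is therefore non-zero exactly when $j\in S$ and $x_i=0$ for all $i\in S$ with $i<j$. Its modulus is then $1$ if $j\le2m$, and $2^{h/2}$ if $j=2m+h$. We classify points by the first $j\in S$ for which $x_j=1$.

1. *This index is $2h$, with $0\le h\le m$.* For each $h$, such points have measure $2^{-h-1}$. All non-zero coefficients on the path have modulus $1$. We have $g_{m,\ell}(x)=-1$, and $|E_jg_{m,\ell}(x)-g_{m,\ell}(x)|\le2^h$ for all $j$.
2. *This index exceeds $2m$.* Then $g_{m,\ell}(x)=-1$. The last non-zero coefficient is, in modulus, at least $\sqrt2$ times each earlier one.
3. *There is no such index.* These points have measure $2^{-m-\ell}$, and $|g_{m,\ell}(x)|\le2^{m+\ell}$. The last non-zero coefficient has modulus $2^{(\ell-1)/2}$, again at least $\sqrt2$ times each earlier one.

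**The function.** We define $f$ separately on each $D_\nu=[2^{-\nu},2^{1-\nu})$, $\nu\ge1$. Let $m=\nu^2$, let $R\ge2^{m(p-1)}$ be a power of two, and put
$$\varepsilon=\frac1{6R},\qquad H=2m+R+1.$$
Let $L=L_\nu$ be a large integer, to be chosen. Define $\theta$ by $\theta^{1-\alpha}=2^{-L/2}$.

Divide the level $L$ intervals in $D_\nu$ into $R$ classes of equal size. On each interval of class $i$, $1\le i\le R$, let $f$ be a copy of $v_i\theta^\alpha g_{m,i+1}$ rescaled to that interval, where $v_i=1+i/R$.

The coefficients inside this interval are those of the template multiplied by $v_i\theta$, with levels shifted by $L$. Every copy has mean zero. So $E_0f=0$, and along the path of any $x\in D_\nu$ the coefficients vanish outside the levels $L\le j<L+H$. In particular, the risk on $D_\nu$ does not depend on the choices made in the other blocks.

Below, $C_\nu$ may depend on $\nu$ but not on $L$ or $n$, while $C$ depends on none of these. On $D_\nu$ we have $\sup_j|b_j|\le C_\nu\theta^\alpha$. We take $L$ large enough that this is at most $1$. Since $b_0=-f$, we then have $|f|\le1$.

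At level $L+2m$, the coefficients exceed $\theta$ in modulus on a fraction $2^{-m}$ of $D_\nu$. Hence
$$\theta^qN(\theta)\ge\theta^q2^{(L+2m)p/2}2^{-m-\nu}=2^{\nu^2(p-1)-\nu}.$$
This tends to infinity with $\nu$, so $f\notin\mathcal W^*(p,q)$. The next lemma, summed over $\nu$, shows that $f\in MS(\hat f^H,p,\alpha)$.

**Lemma 3.** *If $L_\nu$ is large enough, then for all $n\ge3$,*
$$\frac1{|D_\nu|}\int_{D_\nu}\mathrm E_n|\hat f_n^H-f|^p\le Ct_n^{\alpha p}.$$

*Proof.* Write $\hat j=\hat j^H(x)$, so that the error is $\xi_{\hat j}+b_{\hat j}$. We have $|b_{\hat j}|\le1$ and $\mathrm E_n\max_{j\le J_n}|\xi_j(x)|^{2p}\le C$. By (12) and the Cauchy–Schwarz inequality, $\Omega_n^c$ contributes at most $Ct_n^p$. We now work on $\Omega_n$, where zero coefficients are never significant.

Choose $\Lambda\ge1$, depending on $\nu$ but not on $L$, such that all coefficients in $D_\nu$ have modulus at most $3\Lambda\theta/4$. There are two regimes.

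- If $\tau>\Lambda\theta$, no interval on the path is significant, and $\hat j=0$.
- If $\tau\le\Lambda\theta$, then $n\ge K^2\Lambda^{-2}\theta^{-2}$, which tends to infinity with $L$. Also $2^{J_n+1}\ge K^2\Lambda^{-2}2^{L/(1-\alpha)}$, so $J_n\ge L+H$ for large $L$. Moreover $\hat j\le L+H$.

*The stochastic term.* In the first regime it contributes at most $Cn^{-p/2}$. In the second it contributes at most
$$C\Big(\frac{2^{L+H}}n\Big)^{p/2}=\frac{C2^{Hp/2}}{(\log n)^{p/2}}\Big(\frac{t_n}\theta\Big)^{q}t_n^{\alpha p}\le\frac{C_\nu}{(\log n)^{p/2}}\,t_n^{\alpha p}.$$
This is at most $t_n^{\alpha p}$ for large $L$.

*The bias.* If $\tau<\theta/2$, every non-zero coefficient on the path is significant, and $b_{\hat j}=0$. Assume therefore that $\tau\ge\theta/2$.

In the second regime, we discard the event that one of the $H$ coefficients of levels $L,\dots,L+H-1$ on the path has noise exceeding $\varepsilon\tau$ in modulus. Its contribution is at most $C_\nu\theta^{\alpha p}n^{-\varepsilon^2K^2/2}$, which is less than $\tau^{\alpha p}$ for large $L$. In both regimes we may then assume that, along the path of $x$,
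$$|\beta_I|>(1+\varepsilon)\tau\ \Rightarrow\ I\text{ is significant},\qquad|\beta_I|\le(1-\varepsilon)\tau\ \Rightarrow\ I\text{ is not}. \tag{13}$$

Call class $i$ *ambiguous* if $(1-\varepsilon)\tau<v_i\theta\le(1+\varepsilon)\tau$. At most one class is ambiguous, because
$$\frac{v_{i+1}}{v_i}\ge1+3\varepsilon\ge\frac{1+\varepsilon}{1-\varepsilon}.$$
The points of type 1 in this class contribute at most
$$\frac{(2\theta^\alpha)^p}R\sum_{h=0}^m2^{-h-1}2^{hp}\le C\theta^{\alpha p}\,\frac{2^{m(p-1)}}R\le C\tau^{\alpha p}.$$

At every other point, one of two things happens:

- the last non-zero coefficient is significant, and $b_{\hat j}=0$;
- this coefficient has modulus at most $(1+\varepsilon)\tau$, no coefficient is significant, and $b_{\hat j}=-f(x)$.

For type 1 this follows directly from (13). For types 2 and 3 it follows from (13) and $(1+\varepsilon)/\sqrt2\le1-\varepsilon$.

At points of types 1 and 2 we have $|f|\le2\theta^\alpha\le C\tau^\alpha$. Points of type 3 in class $i$ have non-zero bias only if $2^{i/2}\le2\tau/\theta$. Their total contribution is thus at most
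$$\sum_{i:\,2^{i/2}\le2\tau/\theta}\frac{(2\theta^\alpha)^p}R\,2^{(m+i+1)(p-1)}\le C\theta^{\alpha p}\Big(\frac{2\tau}\theta\Big)^{2(p-1)}\le C\tau^{\alpha p}.$$
The last step uses $2\tau/\theta\ge1$ and the assumption $2(p-1)\le\alpha p$. $\square$

This completes the proof of Theorem 3.

### 5.4. The three procedures

In white noise with the Haar basis, for $\beta=2$, $1<p<\infty$, $0<\alpha<1$ and large $K$, Corollary 1 and Theorem 3 give
$$MS(\hat f^T,p,\alpha)=MS(\hat f^L,p,\alpha)\subset MS(\hat f^H,p,\alpha).$$
The inclusion is strict exactly when $\alpha\ge2(1-1/p)$, which requires $p<2$. In that range, no analogue of (4) can hold for the hybrid procedure. The comparisons between non-consecutive levels in Lepski's rule are thus essential to Theorem 1. We have not described the maxiset of the hybrid procedure explicitly in this range.
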